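# Near-Optimal Quantum Planning in Deep Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a move in a game of chance, or an action in a Markov decision process, is a bandit problem in which the mean of each arm is the value of a further game. We study this problem given a coherent simulator and its inverse. Consider turn-based zero-sum games of perfect information with $H$ turns, $K$ moves per turn, payoffs in $[0,1]$, and arbitrarily large finite state spaces, and let $N=K^H$. For every $\alpha>0$, we find the value and a near-optimal move to accuracy $\epsilon$ using $O(N^{1/2+\alpha}\epsilon^{-C(\alpha)})$ quantum queries. Thus $N^{1/2+o(1)}$ queries suffice whenever $\epsilon=N^{-o(1)}$, even for $K=2$. The exponent $1/2$ is optimal, and classical algorithms need $\Omega(N)$ queries. We also show that the exponent of $1/\epsilon$ can be brought arbitrarily close to $1$ at the price of a larger power of $N$. For two-player games, however, the exponents $1/2$ and $1$ cannot be approached simultaneously.

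## 1 Introduction

An agent with a simulator can choose its next action by experiment. If each action leads directly to a reward, this is best-arm identification. Wang, You, Li, and Childs (2021) solved that problem with $\tilde O\big(\sqrt{\sum_i\Delta_i^{-2}}\big)$ quantum queries, where the $\Delta_i$ are the gaps of the suboptimal arms. Their concrete example ranks the moves of a game by random playouts, and they ask whether a speedup extends to Markov decision processes (MDPs).

Random playouts measure how good a move is when later play is random. Planning asks how good it is when later play is optimal, and so involves maxima, minima, and expectations nested to the depth of the game. Without the expectations, quantum computers achieve the square root of exhaustive search at every depth (Farhi, Goldstone, and Gutmann 2008; Ambainis et al. 2010; Cleve, Gavinsky, and Yonge-Mallo 2008).

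With chance, the natural approach is to nest quantum mean estimation and quantum maximum finding. Such nesting loses at least a constant factor per turn. For a fixed number of moves per turn, the total loss is a power of the number of move sequences, and it can erase the speedup. In this paper, we show that the square root survives arbitrary chance transitions.

**Problem setup.** A game has disjoint finite state sets $S_0,\dots,S_H$, where the index counts the remaining turns. A state $s\in S_t$ with $t\ge1$ belongs to the maximizer ($\sigma(s)=1$) or the minimizer ($\sigma(s)=-1$). Its owner chooses a move $a\in[K]$, where $K\ge2$, and the next state $s'\in S_{t-1}$ is drawn from an unknown distribution $P(\cdot\mid s,a)$. We write $\mathbb E_{s,a}$ for expectation over this draw. A terminal state $s\in S_0$ has payoff $r(s)\in[0,1]$. The label of a state reveals $t$ and the owner or payoff. The values are $V=r$ on $S_0$ and

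$$
Q(s,a)=\mathbb E_{s,a}V(s'),\qquad V(s)=\sigma(s)\max_{a}\sigma(s)Q(s,a).
$$

An MDP is the case $\sigma\equiv1$. Intermediate rewards can be accumulated in the state.

We access the game through a unitary

$$
\mathcal G:\ |s,a\rangle|0\rangle\mapsto|s,a\rangle\sum_{s'}\sqrt{P(s'\mid s,a)}\,|s'\rangle|\mathrm{junk}_{s,a,s'}\rangle ,
$$

where the junk states are arbitrary. A query is one use of $\mathcal G$ or $\mathcal G^\dagger$, possibly controlled. A classical simulator, run reversibly on a superposition of its random seeds, provides such an oracle. For $H=1$ and binary payoffs, $\mathcal G$ is the bandit oracle of Wang, You, Li, and Childs.

Our main parameter is $N=K^H$, the number of move sequences. It does not count chance outcomes. A move $a$ is *$\epsilon$-optimal* at $s$ if $|Q(s,a)-V(s)|\le\epsilon$. Throughout, $0<\epsilon\le1/3$.

**Contributions.** Our main result is the following.

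**Theorem 1.** *For every $\alpha\in(0,1)$, there is a constant $C=O(\alpha^{-3})$ and a quantum algorithm that, given a nonterminal state $s$, finds $V(s)$ to within $\epsilon$ and an $\epsilon$-optimal move. It succeeds with probability at least $2/3$ and uses*

$$
O_\alpha\big(N^{1/2+\alpha}\epsilon^{-C}\big)
$$

*queries, independently of the number of states. With $\Lambda=\ln(\log_2(2N)/\epsilon)$, the task can also be solved with*

$$
\sqrt N\,\exp\Big(O\big((\ln N)^{3/4}\Lambda^{1/4}+\Lambda\big)\Big)
$$

*queries. This is $N^{1/2+o(1)}$ whenever $\epsilon=N^{-o(1)}$.*

Estimating the value requires $\Omega(\sqrt N)$ quantum queries and $\Omega(N)$ classical queries, already for deterministic MDPs. Hence chance does not change the optimal quantum exponent at these accuracies.

The bandit case might suggest a bound of $(\sqrt N/\epsilon)^{1+o(1)}$ at all accuracies. Our second result rules this out.

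**Theorem 2.** *Consider estimating $V(s)$ to within $\epsilon$ with probability at least $2/3$.*

1. *For every $\alpha>0$, there is a constant $C'$ such that $O_\alpha(N^{C'}\epsilon^{-1-\alpha})$ queries suffice.*
2. *For every $b\ge0$, there are $c>0$ and $g\in(0,1)$ such that, for all $k\ge1$, two-player games with $K=2$, $H=3k$, and $\epsilon=g^k/3$ require $\Omega_b(N^b\epsilon^{-1-c})$ queries.*

Theorem 1 rests on an electrical picture. Encode a value $v$ as a resistance $e^{v/\tau}$, where $\tau$ is a temperature. A softened maximum is then a series connection, and a softened minimum is a parallel connection. An expectation becomes a geometric mean, which is also a series-parallel connection. One quantum walk can therefore evaluate many turns at once, without a multiplicative loss per turn.

The walk costs roughly the square root of the ratio between the largest and smallest resistances, which is prohibitive at low temperature. We therefore cool the game in stages and compute only a correction at each stage. We also keep early turns hotter than late turns. With a geometric temperature profile, the costs of the stages multiply to almost exactly $\sqrt N$.

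**Related work.** Kearns, Mansour, and Ng (2002) showed that classical planning is possible at a cost independent of the number of states. Grill, Valko, and Munos (2016) gave instance-dependent bounds, and Grill et al. (2019) exploited the smoothness of entropy-regularized values. Subtracting an approximate value function is potential-based shaping (Ng, Harada, and Russell 1999). Estimating a sum of corrections with different sample sizes is multilevel Monte Carlo (Giles 2008). We use all three of these ideas.

Quantum algorithms for tabular MDPs (Wang, Sundaram, et al. 2021; Luo et al. 2025; Ambainis, Doriguello, and Lim 2025) have costs that grow with the number of states. Shukla (2026) constructs coherent rollout oracles for quantum best-arm identification. Blanchet et al. (2025) and Sun, Wang, and Blanchet (2026) obtain an almost quadratic speedup in accuracy for nested expectations of fixed depth. Raat et al. (2026) give a quantum algorithm for stochastic games, and theirs is the closest setting to ours. Part 1 of Theorem 2 is a variant of the nested multilevel approach, included to complete the picture. To our knowledge, a bound of $N^{1/2+o(1)}$ for fixed $K$ and growing $H$ was not known in the presence of chance.

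The tree recursion below comes from the formula-evaluation algorithms cited above. Jeffery and Kimmel (2017) developed the connection between formula evaluation and effective resistance. The representation of geometric means by series and parallel connections is classical (Kubo and Ando 1980). Our lower bound uses the failure of commutator estimates for the absolute value (McIntosh 1971).

## 2 Preliminaries

**Definitions and notations.** A *procedure* is a unitary circuit that copies a classical input into fresh workspace and produces an output together with garbage. Its output distribution, mean, and variance refer to measuring the output register. Randomness and intermediate measurements are purified, so every procedure can be controlled and inverted.

**Hamiltonian simulation.** A unitary *block-encodes* a matrix if that matrix is its block with all ancillas in $|0\rangle$. Suppose a unitary block-encodes $A/\kappa$, where $A$ is Hermitian. Then $O(\kappa|u|+\log(1/\xi))$ controlled uses of it and its inverse block-encode a matrix within $\xi$ of $e^{iuA}$ (Low and Chuang 2019; Gilyén et al. 2019). A Hadamard test then returns a sign whose mean is within $\xi$ of $\langle v|\cos(uA)|v\rangle$.

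**Walks on weighted trees.** Consider a finite rooted tree in which each child $v'$ of a vertex $v$ has a weight $c(v')\ge0$. For $\eta>0$, define

$$
y(v)=\Big(\eta+\sum_{v'\text{ child of }v}c(v')\,y(v')\Big)^{-1}.\tag{1}
$$

In particular, a leaf has $y=1/\eta$.

**Lemma 1.** *Let $A$ be a Hermitian matrix supported on the edges of the tree, with $|A_{v'v}|^2=c(v')$. Let $o$ be the root and let $u$ be exponentially distributed with rate $\eta$. Then $\mathbb E_u\langle o|\cos(uA)|o\rangle=\eta\,y(o)$.*

*Proof.* Let $A_v$ be the restriction of $A$ to the subtree at $v$, and put $G_v=\langle v|(i\eta-A_v)^{-1}|v\rangle$. Taking a Schur complement gives $G_v=(i\eta-\sum_{v'}c(v')G_{v'})^{-1}$, so $G_v=-iy(v)$ by induction. Hence $\eta y(o)=\operatorname{Re}(i\eta G_o)=\langle o|\eta^2(\eta^2+A^2)^{-1}|o\rangle$. Finally, $\mathbb E_u\cos(uz)=\eta^2/(\eta^2+z^2)$. ∎

**Geometric means.** We use the following case of the Feynman parameter identity.

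**Lemma 2.** *If $D\sim\mathrm{Dirichlet}(1/m,\dots,1/m)$ and $y_1,\dots,y_m>0$, then*

$$
\mathbb E\,\frac1{\sum_kD_ky_k}=\prod_ky_k^{-1/m}.
$$

*Proof.* Write $D_k=G_k/G$, where the $G_k$ are independent Gamma variables of shape $1/m$ and $G=\sum_kG_k$. Then $G$ is a standard exponential variable independent of $D$. Computing $\mathbb E\exp(-\sum_kG_k(y_k-1))$ coordinatewise gives the right side. Integrating over $G$ first gives the left side. ∎

## 3 Fast Quantum Algorithm for Planning

We derive Theorem 1 from the following statement, in which all implicit constants are absolute.

**Theorem 3.** *For every integer $B\ge2$, any given $V(s)$ or $Q(s,a)$ can be estimated to within $\epsilon$, with probability at least $2/3$, using*

$$
N^{1/2+O(1/B)}\,(B/\epsilon)^{O(B^3)}
$$

*queries.*

The construction has two steps. First, we build a subroutine $\mathsf{Correct}$ that solves a softened Bellman recursion at cost about $e^M$ when its solution is bounded by $M$. Second, we apply $\mathsf{Correct}$ repeatedly, each time to the difference between a softened value function and our previous approximation.

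### 3.1 $\mathsf{Correct}$

Fix $\lambda\in(0,1)$, numbers $M,L\ge1$, and weights $w(s,a)\in(0,L]$. Define $x=0$ on $S_0$ and, for nonterminal $s$,

$$
x(s,a)=\lambda\,\mathbb E_{s,a}x(s'),\qquad e^{\sigma(s)x(s)}=\sum_aw(s,a)\,e^{\sigma(s)x(s,a)}.\tag{2}
$$

Assume that $|x(s)|\le M$ for every state. Set

$$
\nu=\frac{1-\lambda}{20},\quad\eta=\nu e^{-M},\quad\delta_0=\frac{\eta^2}{KL},\quad m=\Big\lceil\frac{2M^2}\nu\Big\rceil,\quad h=\Big\lceil\frac{\ln(4M)}{1-\lambda}\Big\rceil .
$$

The weights need not be known. We only require a *weight estimator*. This is a procedure that, given $s$, outputs $\hat w\in[0,L]^K$ such that, with probability at least $1-\delta_0$,

$$
e^{-\nu}w(s,a)\le\hat w_a\le e^\nu w(s,a)\quad\text{for all }a.\tag{3}
$$

We define a weighted tree with vertex types $\langle s,d\rangle$ and $\langle s,a,d\rangle$, where $d$ is the remaining look-ahead. Each occurrence of a type is a separate copy.

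- **Unit vertex.** It has one child, a leaf of weight $\eta(1-\eta)$, so its $y$-value is exactly $1$. The vertex $\langle s,d\rangle$ is a unit vertex if $d=0$ or $s$ is terminal.
- **Maximizer's vertex $\langle s,d\rangle$.** For each output $\hat w$ of the weight estimator, it has a child of weight $\Pr[\hat w]$. That child has children $\langle s,a,d\rangle$ of weights $\hat w_a$, for $a\in[K]$.
- **Minimizer's vertex $\langle s,d\rangle$.** For each pair $(\hat w,a)$, it has a child of weight $\Pr[\hat w]\,\hat w_a$. That child has the single child $\langle s,a,d\rangle$, of weight $1$.
- **Chance vertex $\langle s,a,d\rangle$.** Independently draw $s_1,\dots,s_m\sim P(\cdot\mid s,a)$, bits $b_1,\dots,b_m$ of mean $\lambda$, and $D$ as in Lemma 2. Round each $D_k$ up to a multiple $\tilde D_k$ of $\nu e^{-4M}/m$. The vertex has one child for each outcome $(s_k,b_k,\tilde D_k)_{k\le m}$, weighted by its probability. That child has $m$ children of weights $\tilde D_k$. The $k$th is $\langle s_k,d-1\rangle$ if $b_k=1$, and a unit vertex otherwise.

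The tree is designed so that $y\langle s,h\rangle$ approximates $e^{x(s)}$. A single Hadamard test gives a bounded estimator of its logarithm.

> **Algorithm 1: $\mathsf{Correct}(s)$**
>
> 1. Put $M'=M+3$ and draw $\theta$ uniformly from $[-M',M']$.
> 2. Create a root $o$ whose only child is $\langle s,h\rangle$, with weight $\eta e^{-\theta}$. Let $A$ be the matrix of this tree.
> 3. Draw $u$ from the exponential distribution of rate $\eta$, capped at $\eta^{-1}\ln(100M')$.
> 4. Run the Hadamard test for $e^{iuA}$ on $|o\rangle$, with simulation error $1/(100M')$. Call its outcome $\chi\in\{\pm1\}$.
> 5. Return $M'(1-2\chi)$.

The variables $\theta$ and $u$ are drawn from sufficiently fine finite grids.

**Lemma 3 (Correctness and complexity of $\mathsf{Correct}$).** *The output of $\mathsf{Correct}(s)$ has absolute value at most $12M$, and its mean is within $1$ of $x(s)$. The procedure takes $O\big(e^M\sqrt{KL}\,\nu^{-1}\ln(2M)\big)$ steps. Each step uses $O(1)$ calls to the weight estimator or its inverse, and $O(m)$ further queries.*

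The proof appears in Appendix A.1.

### 3.2 Quantum algorithm for planning

We may assume that $K\le2^B$. Otherwise, duplicate moves until $K$ is a power of two, and let each player announce a move one bit at a time. This gives a binary game with the same values and at most $2^HN\le N^{1+1/B}$ move sequences.

Set

$$
\lambda=K^{-1/B^3},\qquad\Gamma=\frac{\ln K}{2(1-\lambda)}.
$$

We have $1-\lambda\ge1/(2B^3)$. Since $z/(1-e^{-z})\le1+z$ for $z>0$, we also have

$$
\Gamma\le(B^3+B)/2.\tag{4}
$$

For $\beta>0$, give the states in $S_t$ the temperature $\tau=\beta\lambda^{-t}$. Define the *soft value* by $U^\beta=r$ on $S_0$ and

$$
U^\beta(s)=\sigma(s)\,\tau\ln\Big(K^{-1/2}\sum_a\exp\big(\sigma(s)\,\mathbb E_{s,a}U^\beta(s')/\tau\big)\Big).\tag{5}
$$

Put $U^0=V$, which is the limit as $\beta\to0$.

**Lemma 4.** *For $\beta,\beta'\ge0$ and $s\in S_t$, we have $|U^\beta(s)-U^{\beta'}(s)|\le\Gamma|\beta-\beta'|\lambda^{-t}$.*

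*Proof.* The right side of (5) is $1$-Lipschitz in the successor values, in the supremum norm. With those values fixed, its derivative in $\tau$ is $\sigma(s)(\mathcal H-\frac12\ln K)$. Here $\mathcal H\in[0,\ln K]$ is the entropy of the distribution proportional to the summands. The derivative therefore has absolute value at most $\frac12\ln K$. The claim follows by induction on $t$, because $\lambda\Gamma+\frac12\ln K=\Gamma$. ∎

We cool along the schedule

$$
\beta_j=(1+1/B)^{-j},\qquad\tau_{j,t}=\beta_j\lambda^{-t}.
$$

We construct procedures $\mathsf{Cool}_0,\mathsf{Cool}_1,\dots$ in order. Let $f_j(s)$ be the *exact mean* of $\mathsf{Cool}_j(s)$, and let $W_j=f_0+\dots+f_j$. The procedure $\mathsf{Cool}_0$ returns $r(s)$ on terminal states and $0$ elsewhere. For $j\ge1$ and nonterminal $s\in S_t$, define

$$
\phi_j(s,a)=\sigma(s)\,\frac{\mathbb E_{s,a}W_{j-1}(s')-W_{j-1}(s)}{\tau_{j,t}},\qquad w_j(s,a)=K^{-1/2}e^{\phi_j(s,a)}.\tag{6}
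$$

Put $L=e^4\sqrt K$, $M_1=\Gamma+2$, and $M_j=\Gamma/B+2$ for $j\ge2$.

> **Algorithm 2: $\mathsf{Cool}_j(s)$, for $j\ge1$ and $s\in S_t$**
>
> 1. If $t=0$, return $0$.
> 2. Construct a weight estimator for $w_j$ by averaging runs of $\mathsf{Cool}_0,\dots,\mathsf{Cool}_{j-1}$, as specified in Appendix A.2.
> 3. Run $\mathsf{Correct}(s)$ with this estimator and parameters $\lambda,M_j,L$.
> 4. Return its output multiplied by $\tau_{j,t}$.

Each stage corrects the function that the earlier stages actually compute, including their biases. Errors therefore do not accumulate across stages.

Let $c_j$ be the query cost of $\mathsf{Cool}_j$, counted as at least $1$, and put $\Sigma_j=\sum_{i<j}32^{j-i}c_i$.

**Lemma 5 (Correctness and complexity of $\mathsf{Cool}$).** *There is $F=2^{O(B)}$ such that the following hold for all $j\ge1$ and $s\in S_t$.*

1. *$|W_j(s)-U^{\beta_j}(s)|\le\tau_{j,t}$.*
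2. *Each of $W_{j-1}(s)$ and $\mathbb E_{s,a}W_{j-1}(s')$ can be estimated to within $\tau_{j,t}$, with probability at least $2/3$, using $F\Sigma_j$ queries.*
3. *$c_j\le Fe^{M_j}\Sigma_j$.*

The proof appears in Appendix A.2.

*Proof of Theorem 3.* Let $J$ be the least integer with $(\Gamma+1)\tau_{J,H}\le\epsilon/2$. Lemmas 4 and 5 give $|W_J-V|\le\epsilon/2$ at every state. By part 2 of Lemma 5, we can estimate $V(s)$ or $Q(s,a)$ to within $\epsilon$ using $F\Sigma_{J+1}$ queries.

Part 3 gives $\Sigma_{j+1}=32(\Sigma_j+c_j)\le64Fe^{M_j}\Sigma_j$. Together with (4), this yields

$$
\ln(F\Sigma_{J+1})\le O(B^3)+J\Big(\frac{B^2}2+O(B)\Big).
$$

Since $\lambda^{-H}=N^{1/B^3}$ and $\ln(1+1/B)\ge1/(B+1)$,

$$
J\le1+(B+1)\Big(\frac{\ln N}{B^3}+\ln\frac{2(\Gamma+1)}\epsilon\Big).
$$

Thus the logarithm of the cost is at most $(\frac12+O(1/B))\ln N+O(B^3\ln(B/\epsilon))$. ∎

*Proof of Theorem 1.* It remains to choose a move. If $K\le2^B$, estimate every $Q(s,a)$ to within $\epsilon/2$ and take the best. Otherwise, choose the bits of the move successively in the binary game, using accuracy $\epsilon/(2\lceil\log_2K\rceil)$ for each estimate. In both cases, medians of repeated estimates control the total failure probability. The cost is

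$$
N^{1/2+O(1/B)}\big(B\log_2(2N)/\epsilon\big)^{O(B^3)}.
$$

Taking $B$ to be a sufficiently large multiple of $1/\alpha$ gives the first bound. Taking $B=1+\lceil(\ln N/\Lambda)^{1/4}\rceil$ gives the second. ∎

The same medians reduce the failure probability to $\delta$ at a cost factor $O(\log(1/\delta))$. We obtain two corollaries.

**Corollary 1.** *A player can secure the value of the game to within $\epsilon$ in expectation, against every opponent, using $O_\alpha(N^{1/2+\alpha}\epsilon^{-O(\alpha^{-3})})$ queries over the whole play. In particular, this implements an $\epsilon$-optimal policy for an MDP with total reward in $[0,1]$.*

*Proof.* At each of the player's turns, use Theorem 1 with accuracy and failure probability $\epsilon/(3H)$. Each turn then loses at most $\epsilon/H$ of value in expectation. Since $H\le\log_2N$, the powers of $H$ are absorbed by applying the theorem with $\alpha/2$. ∎

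**Corollary 2.** *Fix $K$ and a discount factor $\gamma\in(0,1)$, and put $d=\ln K/\ln(1/\gamma)$. In discounted games with observed rewards in $[0,1-\gamma]$, the value of a state can be estimated to within $\epsilon$ using $O_{K,\gamma}(\epsilon^{-d/2-O(1+d^{3/4})})$ queries. This task requires $\Omega_{K,\gamma}(\epsilon^{-d/2})$ quantum queries and $\Omega_{K,\gamma}(\epsilon^{-d})$ classical queries.*

*Proof.* Truncate at the least $H$ with $\gamma^H\le\epsilon/2$, so that $N\le K(2/\epsilon)^d$. Apply Theorem 3 with $B=1+\lceil d^{1/4}\rceil$. For the lower bounds, take the largest $H'$ with $\gamma^{H'}\ge3\epsilon$. Deciding whether one of $K^{H'}$ move sequences enters an absorbing state with reward $1-\gamma$ is unstructured search. ∎

## 4 Quantum lower bound

A deterministic MDP whose $N$ move sequences end in unknown binary payoffs has value equal to their OR. Estimating that value therefore takes $\Omega(N)$ classical queries and $\Omega(\sqrt N)$ quantum queries (Bennett et al. 1997).

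Part 2 of Theorem 2 comes from the interaction between a decision and the chance moves on either side of it. For $z\in\{0,1\}^{n\times n}$, put

$$
\mathsf v(z)=\frac1n\sum_{i=1}^n\max\Big\{\frac12,\ \frac1n\sum_{l=1}^nz_{il}\Big\}.
$$

Without the maximum, amplitude estimation would resolve a gap $g$ in this quantity with $O(1/g)$ queries. With the maximum, no absolute constant suffices.

**Lemma 6.** *For every $T>0$, there are $n$, $g\in(0,1)$, and $v_0\in[0,1-g]$ such that distinguishing $\mathsf v(z)\le v_0$ from $\mathsf v(z)\ge v_0+g$ with error at most $1/3$ requires at least $T/g$ quantum queries to $z$.*

Two further turns clip the value to the two thresholds, after which the construction can be composed with itself. Each composition multiplies $N$ by $8$, but multiplies the product of the gap and the query lower bound by $\Omega(T)$. Appendix B contains the proofs.

## 5 Conclusions

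We have shown that turn-based stochastic games with $N=K^H$ move sequences have quantum query complexity $N^{1/2+o(1)}$ at every accuracy $\epsilon=N^{-o(1)}$. For two-player games, we have also shown that the product bound $\sqrt N/\epsilon$ fails by a polynomial factor at some higher accuracies. The upper bound is asymptotic, and its constants are large.

Several questions remain:

- What is the exact tradeoff between the exponents of $N$ and $1/\epsilon$?
- At constant accuracy, can the overhead over $\sqrt N$ be made polynomial in $\log N$?
- Our bound pads every game to uniform depth and branching. Can $N$ be replaced by the number of move sequences in an unbalanced game?

## References

Ambainis, A.; Childs, A. M.; Reichardt, B. W.; Špalek, R.; and Zhang, S. 2010. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. *SIAM J. Comput.* 39.

Ambainis, A.; Doriguello, J. F.; and Lim, D. 2025. A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854.

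Bennett, C. H.; Bernstein, E.; Brassard, G.; and Vazirani, U. 1997. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26.

Blanchet, J.; Hamoudi, Y.; Szegedy, M.; and Wang, G. 2025. Quantum speedup of non-linear Monte Carlo problems. *NeurIPS*.

Cleve, R.; Gavinsky, D.; and Yonge-Mallo, D. L. 2008. Quantum algorithms for evaluating MIN-MAX trees. *TQC*.

Farhi, E.; Goldstone, J.; and Gutmann, S. 2008. A quantum algorithm for the Hamiltonian NAND tree. *Theory Comput.* 4.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Gilyén, A.; Su, Y.; Low, G. H.; and Wiebe, N. 2019. Quantum singular value transformation and beyond. *STOC*.

Grill, J.-B.; Domingues, O. D.; Ménard, P.; Munos, R.; and Valko, M. 2019. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.

Grill, J.-B.; Valko, M.; and Munos, R. 2016. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*.

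Høyer, P.; Lee, T.; and Špalek, R. 2007. Negative weights make adversaries stronger. *STOC*.

Jeffery, S.; and Kimmel, S. 2017. Quantum algorithms for graph connectivity and formula evaluation. *Quantum* 1.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49.

Kimmel, S. 2013. Quantum adversary (upper) bound. *Chicago J. Theoret. Comput. Sci.*

Kothari, R.; and O'Donnell, R. 2023. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*.

Kubo, F.; and Ando, T. 1980. Means of positive linear operators. *Math. Ann.* 246.

Lee, T.; Mittal, R.; Reichardt, B. W.; Špalek, R.; and Szegedy, M. 2011. Quantum query complexity of state conversion. *FOCS*.

Low, G. H.; and Chuang, I. L. 2019. Hamiltonian simulation by qubitization. *Quantum* 3.

Luo, B.; Huang, Y.; Allcock, J.; Lin, X.; Zhang, S.; and Lui, J. C. S. 2025. Quantum algorithms for finite-horizon Markov decision processes. arXiv:2508.05712.

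McIntosh, A. 1971. Counterexample to a question on commutators. *Proc. Amer. Math. Soc.* 29.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations. *ICML*.

Raat, M.; Incerti-Medici, M.; Wootton, J. R.; van Nieuwenburg, E.; and Bultrini, D. 2026. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511.

Shukla, N. 2026. Coherent rollout oracles for finite-horizon sequential decision problems. arXiv:2604.25962.

Sun, Y.; Wang, G.; and Blanchet, J. 2026. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

Wang, D.; Sundaram, A.; Kothari, R.; Kapoor, A.; and Roetteler, M. 2021. Quantum algorithms for reinforcement learning with a generative model. *ICML*.

Wang, D.; You, X.; Li, T.; and Childs, A. M. 2021. Quantum exploration algorithms for multi-armed bandits. *AAAI*. arXiv:2007.07049.

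## A Proof Details of the Quantum Upper Bound

### A.1 Proof of Lemma 3

**Values on the tree.** We prove by induction on $d$ that

$$
\big|\ln y\langle s,d\rangle-x(s)\big|\le E_d:=\lambda^dM+\tfrac14.\tag{7}
$$

This holds for $d=0$ and for terminal states, since a unit vertex has $y=1$. We repeatedly use the inequality

$$
\eta+Z\le e^\nu Z\qquad\text{whenever }Z\ge e^{-M}.\tag{8}
$$

*Chance vertices.* Write $E=E_{d-1}\le2M$ and $Z_k^\pm=b_k(x(s_k)\pm E)$. By induction, the $k$th grandchild has a value $y_k\in[e^{Z_k^-},e^{Z_k^+}]$. Moreover,

$$
Z_k^+\in[-M,3M],\qquad Z_k^-\in[-3M,M],\qquad\mathbb EZ_k^\pm=\mu^\pm:=x(s,a)\pm\lambda E .
$$

Lemma 2 gives

$$
\mathbb E\,\frac1{\sum_kD_ke^{Z_k^\pm}}=\mathbb E\exp\Big(-\frac1m\sum_kZ_k^\pm\Big)\in\big[e^{-\mu^\pm},\,e^{-\mu^\pm+\nu}\big].\tag{9}
$$

The lower bound is Jensen's inequality. The upper bound is Hoeffding's lemma, since $(4M)^2/(8m)\le\nu$.

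By (1),

$$
\frac1{y\langle s,a,d\rangle}=\eta+\mathbb E\,\frac1{\eta+\sum_k\tilde D_ky_k}.
$$

The inner denominator is at least $\sum_kD_ke^{Z_k^-}$. Rounding $D$ adds at most $\nu e^{-4M}e^{3M}=\eta$, so the denominator is at most

$$
2\eta+\sum_kD_ke^{Z_k^+}\le e^{2\nu}\sum_kD_ke^{Z_k^+}.
$$

Apply (9), and then apply (8) using $\mu^-\le M$. This places $1/y\langle s,a,d\rangle$ between $e^{-\mu^+-2\nu}$ and $e^{-\mu^-+2\nu}$. Writing $y_a=y\langle s,a,d\rangle$, we obtain

$$
|\ln y_a-x(s,a)|\le E':=\lambda E+2\nu.\tag{10}
$$

*Decision vertices.* By (1), $1/y\langle s,d\rangle=\eta+\mathbb E\,\Psi(\hat w)$, where

$$
\Psi(\hat w)=\frac1{\eta+\sum_a\hat w_ay_a}\quad\text{if }\sigma(s)=1,\qquad
\Psi(\hat w)=\sum_a\frac{\hat w_a}{\eta+y_a}\quad\text{if }\sigma(s)=-1 .
$$

Suppose (3) holds. In both cases, (2), (8), and (10) give

$$
e^{-x(s)-E'-2\nu}\le\Psi(\hat w)\le e^{-x(s)+E'+\nu}.
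$$

We always have $0\le\Psi\le KL/\eta$. The outcomes violating (3) therefore contribute at most $\delta_0KL/\eta=\eta$ to the expectation. Since $1-\delta_0\ge e^{-\nu}$, two more uses of (8) give

$$
|\ln y\langle s,d\rangle-x(s)|\le E'+3\nu=\lambda E_{d-1}+5\nu=E_d .
$$

This proves (7). By the choice of $h$, the number $\ell=\ln y\langle s,h\rangle$ satisfies $|\ell-x(s)|\le1/2$.

**The output.** First suppose that $\theta$ and $u$ have their continuous, uncapped distributions and that the simulation is exact. Lemma 1 gives $\mathbb E[\chi\mid\theta]=(1+e^{\ell-\theta})^{-1}$. The output then has mean

$$
M'-\int_{-M'}^{M'}\frac{d\theta}{1+e^{\ell-\theta}}=\ell-\ln(1+e^{\ell-M'})+\ln(1+e^{-\ell-M'}).
$$

This is within $e^{|\ell|-M'}<0.1$ of $\ell$.

Capping $u$ changes $\mathbb E\chi$ by at most $2/(100M')$, and simulation changes it by at most $1/(100M')$. The quantity $\langle o|\cos(uA)|o\rangle$ is Lipschitz in $(\theta,u)$ on their bounded range, with a constant depending only on our parameters. Sufficiently fine grids therefore add at most another $1/(100M')$. These changes move the mean output by at most $0.08$, so it is within $1$ of $x(s)$. The output is bounded by $3M'\le12M$.

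**Implementation.** Store a vertex as a depth counter and a sequence of slots, one for each edge on its path from the root. Unused slots are zero.

At every vertex, the weights of the children sum to at most $2KL$. Hence there is a procedure $\mathcal U$ that fills the next slot with a superposition whose flagged part assigns probability $c(v')/(2KL)$ to each child $v'$. Controlled on the vertex type, it uses one call to the weight estimator and $m$ queries to $\mathcal G$.

The slot retains all garbage, and we regard its distinct flagged basis states as distinct children. This splits a child into copies with identical subtrees and the same total weight, which leaves every $y$-value unchanged.

Define an operator $\mathsf D$ by four operations: project onto the next slot existing and being zero, apply $\mathcal U$, project onto the flag, and increment the depth. Recording the two tests in ancillas block-encodes $\mathsf D$ with one use of $\mathcal U$.

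The operator $\mathsf D$ maps a vertex to the superposition of its children. Because $\mathcal U$ only reads the earlier slots, $\mathsf D^\dagger$ maps a child to its parent times the conjugate amplitude, and it annihilates the root. Thus

$$
A=\sqrt{2KL}\,(\mathsf D+\mathsf D^\dagger)
$$

preserves the span of the tree and satisfies the hypothesis of Lemma 1 on it. An equal linear combination of the two block-encodings block-encodes $A/(2\sqrt{2KL})$. Simulating for time at most $\eta^{-1}\ln(100M')$ gives the claimed number of steps. ∎

### A.2 Proof of Lemma 5

We use induction on $j$. We also maintain that the output of $\mathsf{Cool}_i$ on $S_t$ has absolute value at most $12(\Gamma+2)\tau_{i,t}$. This holds for $i=0$.

**The recursion.** Define

$$
x(s)=\frac{U^{\beta_j}(s)-W_{j-1}(s)}{\tau_{j,t}}\qquad(s\in S_t).
$$

This vanishes on $S_0$. Since $\tau_{j,t-1}=\lambda\tau_{j,t}$,

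$$
\sigma(s)\,\frac{\mathbb E_{s,a}U^{\beta_j}(s')-W_{j-1}(s)}{\tau_{j,t}}=\phi_j(s,a)+\sigma(s)\,\lambda\,\mathbb E_{s,a}x(s').
$$

Subtracting $W_{j-1}(s)$ from (5) therefore shows that $x$ solves (2) with the weights $w_j$.

**Bounds on the solution and the weights.** First let $j=1$. Both $V$ and $W_0$ take values in $[0,1]$, and $\tau_{1,t}\ge1/2$. Lemma 4 gives $|x|\le\Gamma+2=M_1$, and (6) gives $\phi_1\le2$.

Now let $j\ge2$. Lemma 4 and the induction hypothesis give

$$
|x|\le\Gamma\,\frac{\beta_{j-1}-\beta_j}{\beta_j}+\frac{\beta_{j-1}}{\beta_j}\le\frac\Gamma B+2=M_j .
$$

Keeping just one summand in (5) gives

$$
\sigma(s)\big(\mathbb E_{s,a}U^{\beta_{j-1}}(s')-U^{\beta_{j-1}}(s)\big)\le\tfrac12\tau_{j-1,t}\ln K .
$$

Replacing $U^{\beta_{j-1}}$ by $W_{j-1}$ adds at most $2\tau_{j-1,t}$. Since $\tau_{j-1,t}\le2\tau_{j,t}$, we get $\phi_j\le\ln K+4$. Thus $w_j\le L$ in both cases.

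**The weight estimator.** Let $\nu$ and $\delta_0$ be the parameters of $\mathsf{Correct}$ at stage $j$. The quantities $\Gamma$, $1/\nu$, $m$, and $\ln(K/\delta_0)$ are all at most $\mathrm{poly}(B)$.

For $i<j$, a run of $\mathsf{Cool}_i(s)$ is an unbiased sample of $f_i(s)$. Drawing $s'$ and running $\mathsf{Cool}_i(s')$ gives an unbiased sample of $\mathbb E_{s,a}f_i(s')$. Either sample costs at most $2c_i$ queries and has absolute value at most $12(\Gamma+2)2^{j-i}\tau_{j,t}$.

By Hoeffding's inequality, $\mathrm{poly}(B)\,32^{j-i}$ samples estimate the corresponding mean to within $2^{i-j}\nu\tau_{j,t}/2$, with failure probability at most $2^{i-j}\delta_0/(K+1)$. Summing over $i<j$, we estimate $W_{j-1}(s)$ and all $K$ numbers $\mathbb E_{s,a}W_{j-1}(s')$ to within $\nu\tau_{j,t}/2$. The total failure probability is at most $\delta_0$, and the cost is $K\,\mathrm{poly}(B)\,\Sigma_j$. This proves part 2.

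Substituting these estimates into (6) gives numbers $\hat\phi_a$ within $\nu$ of $\phi_j(s,a)$. Hence

$$
\hat w_a=\min\{L,\ K^{-1/2}e^{\hat\phi_a}\}
$$

defines a weight estimator.

**Conclusion.** Lemma 3 now gives $|f_j(s)-\tau_{j,t}x(s)|\le\tau_{j,t}$, which is part 1. It bounds the output of $\mathsf{Cool}_j$ by $12M_j\tau_{j,t}$, maintaining the extra hypothesis. It also gives $c_j\le e^{M_j}\mathrm{poly}(K,B)\,\Sigma_j$. Since $K\le2^B$, part 3 follows. ∎

### A.3 Proof of Theorem 2, part 1

We use the following result of Kothari and O'Donnell (2023). Given a procedure whose output has standard deviation at most $\varsigma$, its mean can be estimated to within $\xi$, with failure probability at most $\delta\le1/3$, using $O(\lceil\varsigma/\xi\rceil\log(1/\delta))$ calls to it and its inverse.

Make the game binary, so that its depth is at most $2\log_2N$. Fix $R\ge4$. We construct procedures $\mathcal F_{t,j}$ on $S_t$, for $j\ge0$. Their outputs lie in $[-R^{1-j},R^{1-j}]$ and have standard deviation at most $2R^{-j}$. Their means $f_{t,j}$ satisfy

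$$
\Big|V(s)-\sum_{i\le j}f_{t,i}(s)\Big|\le R^{-j}.
$$

Let $\mathcal F_{0,0}$ return $r(s)$, and let the other $\mathcal F_{0,j}$ return $0$.

For $t\ge1$, the procedure $\mathcal F_{t,j}$ estimates $\sum_{i\le j+1}\mathbb E_{s,a}f_{t-1,i}(s')$ for both moves, and it estimates $\sum_{i<j}f_{t,i}(s)$. Term $i$ of each sum is allotted error $R^{-j}2^{i-j-5}$ and failure probability $R^{-2}2^{i-j-6}$. The procedure takes the owner's better move estimate, subtracts the third estimate, and clips the result to $[-R^{1-j},R^{1-j}]$.

The residual $V(s)-\sum_{i<j}f_{t,i}(s)$ lies in that interval. With probability at least $1-R^{-2}/4$, the output differs from the residual by at most $R^{-j-1}+R^{-j}/4\le R^{-j}/2$. It always differs by at most $2R^{1-j}$. The bounds on the mean and standard deviation follow.

Let $c_{t,j}\ge1$ be the cost. Use the range bound for terms at height $t-1$ and the standard deviation bound for terms at height $t$. This gives

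$$
c_{t,j}\le O(\log R)\Big(\sum_{i\le j+1}(4R)^{j+1-i}c_{t-1,i}+\sum_{i<j}(4R)^{j-i}c_{t,i}\Big).
$$

By induction, $c_{t,j}\le\rho^{j+2t}$, where $\rho$ is a sufficiently large absolute multiple of $R\log R$.

For a root in $S_t$, take $j=\lceil\log_R(2/\epsilon)\rceil$ and estimate $\sum_{i\le j}f_{t,i}$ in the same way. The cost is

$$
O(\rho^{j+1+2t})=O_R\big(N^{4\log_2\rho}\,\epsilon^{-\log_R\rho}\big).
$$

Finally, $\log_R\rho\to1$ as $R\to\infty$. ∎

## B Proof Details of the Quantum Lower Bound

### B.1 Proof of Lemma 6

**A commutator example.** Let $0<a_1<\dots<a_d\le1/4$. Define

$$
X=\mathrm{diag}(a_1,\dots,a_d,-a_1,\dots,-a_d),\qquad Y=\begin{pmatrix}0&Y_0\\Y_0^\top&0\end{pmatrix},
$$

where $(Y_0)_{kl}=1/((k-l)(a_k+a_l))$ for $k\ne l$, and $(Y_0)_{kk}=0$.

The upper right block of $[X,Y]$ has off-diagonal entries $1/(k-l)$, so Hilbert's inequality gives $\|[X,Y]\|\le\pi$. As all the ratios $a_{k+1}/a_k$ grow, the corresponding entries of $[|X|,Y]$ tend to $1/|k-l|$. That matrix has norm $\Omega(\log d)$, as the all-ones vector shows.

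Let $f(x)=\max\{\frac12,\frac12+x\}=\frac12(1+x+|x|)$. It follows that

$$
\kappa=\|[f(X),Y]\|
$$

can be made arbitrarily large.

Let $\mathsf R(x)$ be the real rotation taking $|0\rangle$ to $\sqrt{1/2-x}\,|0\rangle+\sqrt{1/2+x}\,|1\rangle$. Its entries are analytic for $|x|<1/2$. Expanding them in power series and using $\|[X^k,Y]\|\le\pi k4^{1-k}$ gives

$$
\big\|[\mathsf R(X)^{\pm1},Y\otimes I]\big\|\le C_0\tag{11}
$$

for an absolute constant $C_0$.

**Two input distributions.** Changing the sign of $Y$ if necessary, choose a unit vector $\psi$ with $\langle\psi|i[f(X),Y]|\psi\rangle=\kappa$. Put

$$
\psi_\theta=e^{i\theta Y}\psi,\qquad\mu(\theta)=\langle\psi_\theta|f(X)|\psi_\theta\rangle .
$$

Then $\mu'(0)=\kappa$. Fix $\theta>0$ small enough that $\mu(\theta)\ge\mu(0)+3g$, where $g=\kappa\theta/6$. Set $v_0=\mu(0)+g$.

Draw $x_1,\dots,x_n$ by measuring $X$ on independent copies of either $\psi$ or $\psi_\theta$. Then draw the bits $z_{il}$ independently with means $1/2+x_i$. As $n\to\infty$, $\mathsf v(z)$ converges in probability to $\mu(0)$ or $\mu(\theta)$, respectively. For large $n$, an algorithm for the promise problem therefore has acceptance probabilities differing by at least $1/4$ on these two distributions.

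**Indistinguishability.** A query to $z$ can be simulated by two queries to $\bigoplus_i\mathsf R(x_i)^{\pm1}$. Keep $n^2$ qubits initialized to zero. To answer query $(i,l)$, apply $\mathsf R(x_i)$ to qubit $(i,l)$, XOR it into the answer, and undo the rotation. After conjugating by the rotations on all $n^2$ qubits, this is exactly the purified oracle for the random string $z$.

Now purify the $x_i$ as well, using an input register in the state $\psi^{\otimes n}$ or $\mathsf W\psi^{\otimes n}$, where $\mathsf W=(e^{i\theta Y})^{\otimes n}$. On the subspace with query index $i$, a rotation query involves only the $i$th factor of this register. By (11), its commutator with $\mathsf W$ has norm at most $C_0\theta$. All other operations, including the final measurement, commute with $\mathsf W$.

Suppose the algorithm makes $q$ queries to $z$. Moving $\mathsf W$ from the start of the computation to the end changes the final state by at most $2qC_0\theta$. The two acceptance probabilities therefore differ by at most $4qC_0\theta$. Hence

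$$
q\ge\frac1{16C_0\theta}=\frac{\kappa}{96C_0\,g}.
$$

Choosing $\kappa\ge96C_0T$ completes the proof. ∎

### B.2 Proof of Theorem 2, part 2

We use two properties of the general adversary bound $\mathrm{Adv}^\pm$ for partial Boolean functions (Høyer, Lee, and Špalek 2007; Lee et al. 2011; Kimmel 2013). It equals the bounded-error quantum query complexity up to absolute constants. Also, the $k$-fold block composition satisfies $\mathrm{Adv}^\pm(G^{\circ k})\ge\mathrm{Adv}^\pm(G)^k$.

Let $G$ be the promise problem of Lemma 6, with $T$ large enough that $\mathrm{Adv}^\pm(G)\ge2\cdot8^b/g$. We construct a level-$k$ game whose value on every promised input is $u_k+g^kG^{\circ k}$, for a known number $u_k$. At level $0$, the payoff is an input bit and $u_0=0$.

Put $\Phi(v)=u_{k-1}+g^{k-1}v$. The level-$k$ game proceeds as follows.

1. The minimizer may stop with payoff $\Phi(v_0+g)$.
2. The maximizer may stop with payoff $\Phi(v_0)$. Otherwise, chance draws $i\in[n]$ uniformly.
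3. The maximizer may stop with payoff $\Phi(1/2)$. Otherwise, chance draws $l\in[n]$ uniformly, and play enters the level-$(k-1)$ game indexed by $(i,l)$.

Early stops are padded with dummy turns. Let $z$ be the string of Boolean outputs represented by the $n^2$ subgames. The value of the game is

$$
\Phi\big(\min\{v_0+g,\max\{v_0,\mathsf v(z)\}\}\big)=\Phi(v_0)+g^kG(z),
$$

as required. All payoffs lie in $[0,1]$.

This game has $K=2$, $H=3k$, and $N=8^k$. Its oracle can be implemented with $O(1)$ queries to the input bits. An estimate of its value to within $\epsilon=g^k/3$ computes $G^{\circ k}$, and therefore requires

$$
\Omega\big(2^k\,8^{bk}\,g^{-k}\big)=\Omega_b\big(N^b\epsilon^{-1-c}\big)
$$

queries, where $c=1/\log_2(1/g)$. ∎
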